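# A short convergence proof for the exponent-ray algorithm on the simplotope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doup, van den Elzen and Talman introduced the exponent-ray algorithm for the nonlinear complementarity problem on a product of unit simplices. Their main result is that, under a nondegeneracy assumption, it reaches an approximate solution in finitely many steps from any starting point. We give a short proof based on one explicit map, which identifies each region of the algorithm with a face of a pyramid over a cube. The way in which the regions fit together can then be read off from the pyramid. The proof covers all starting points, including those on the boundary, and all grid sizes of the V-triangulation. We also show that a small lexicographic perturbation makes the nondegeneracy assumption hold, and that the perturbed algorithm ends at a point where every component of the function has an upper bound tending to zero with the mesh.

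Keywords: simplicial algorithm, complementarity, V-triangulation, Lovász extension

## 1. Introduction

Let $S=\prod_{j=1}^N S^{n_j}$ be a simplotope, where

$$S^{n_j}=\Big\{x_j\in\mathbb R_+^{n_j+1}\ \Big|\ \sum_k x_{jk}=1\Big\}.$$

Let $z=(z_1,\dots,z_N)$ be continuous on $S$, with $z_j(x)\in\mathbb R^{n_j+1}$ and $x_j^Tz_j(x)=0$ for all $j$ and $x$. The nonlinear complementarity problem (NLCP) asks for a point $x^*\in S$ with $z(x^*)\le0$. Nash equilibria of finite games and equilibrium prices of certain trade models are solutions of such problems.

Variable dimension algorithms approximate a solution by walking through a triangulation of $S$ from a chosen point $v$. Examples are the sum-ray algorithm of van der Laan and Talman [11] and the product-ray algorithm of Doup and Talman [5], for which the V-triangulation was designed. In the exponent-ray algorithm of Doup, van den Elzen and Talman [3], the walk is steered by the signs of a piecewise linear approximation of $z$. It extends the algorithm of [4] for a single simplex and approximates an adjustment process from [6]; see also the monograph [2].

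The main result of [3] is that, under a nondegeneracy assumption, this algorithm generates a finite sequence of adjacent simplices from $v$ to a so-called complete simplex. The accompanying Theorem 3.10 of [3] tells when such a simplex has been reached, and Lemma 3.9 gives its accuracy. The difficulty is to show that the walk always has exactly one continuation. The regions used by the algorithm are described in [3] in terms of three kinds of blocks, and different sign vectors may have overlapping regions. The transitions are listed in fifteen cases, in Lemmas 3.5, 3.11 and 3.12 of that paper.

The general theories of Kojima and Yamamoto [10] and Freund [8] provide a path once the regions are known to fit together, so they leave this verification to be done. Herings [9] derives the convergence of several adjustment processes from Browder's fixed point theorem. That theorem supplies a connected set rather than a sequence of pivot steps.

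In this paper the case analysis is replaced by the single formula (3.1). It maps a pyramid over a cube into $S$, and every region is the one-to-one image of a face of the pyramid. The overlaps arise because the map does not change when a constant is added to all cube coordinates of one block. Apart from this formula we need only elementary facts on polytopes, triangulations and linear programming. No lemma of [3] is used; we refer to that paper only to show that the algorithm and the conclusions are the same.

The tools are known. Formula (3.1) is a Lovász extension [13] of the vertices of the triangulation. Steering by signs on a growing cube is the idea of Wright's octahedral algorithm [15]. The description of the V-triangulation by chains of faces follows [5] and Talman and Yamamoto [14]. The final path argument is due to Lemke and Howson [12], and the perturbation to Charnes [1]. Our contribution is the use of (3.1) to describe the regions of [3], which we have not found in earlier work.

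Section 2 constructs the V-triangulation. Section 3 describes the algorithm and proves its convergence. Section 4, which is not needed for the result of [3], interprets the path and treats degenerate problems.

## 2. The V-triangulation of the simplotope

We call $I(j)=\{(j,1),\dots,(j,n_j+1)\}$ the $j$-th block, and put $I=\bigcup_jI(j)$ and $d=|I|$. A chain is a family of sets totally ordered by inclusion. The starting point $v\in S$ is arbitrary.

For every nonempty $K\subset I(j)$ fix a point $p_j(K)\in S^{n_j}$ whose support is exactly $K$. The relative projections of $v$ in [3, (2.1)] are one such choice. Let $\rho>0$ be the smallest positive coordinate of all these points. We adopt the convention

$$p_j(\emptyset)=p_j(I(j)),\tag{2.1}$$

which will allow us to treat all blocks alike. For $K\subset I$, let $p(K)\in S$ have blocks $p_j(K\cap I(j))$.

**Lemma 2.1** Let $y\in\mathbb R^I_+$ have the same coordinate sum in every block. Then $y$ has exactly one representation $y=\sum_Kc_Kp(K)$ in which all $c_K>0$ and $K$ runs through a chain of sets meeting every block. In particular, taking a single block, each $y_j\ge0$ is in exactly one way a positive combination of points $p_j(K)$ along a chain of nonempty sets.

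*Proof.* For $y=0$ the sum must be empty. Otherwise the largest set of the chain must be the support $K$ of $y$. Some index of $K$ lies in no smaller set of the chain, so $c_K$ must equal $\min_{(j,k)\in K}y_{jk}/p_{jk}(K)$. With this value, $y-c_Kp(K)$ is nonnegative, has equal block sums, and has smaller support. Existence and uniqueness follow by induction on the size of the support. $\square$

Call $K\subset I$ *remote* if it meets every block and does not contain the support of $v$. Every $x\in S$ has exactly one representation

$$x=bv+\sum_Kc_Kp(K),\qquad b\ge0,\quad c_K>0,$$

along a chain of remote sets. Indeed, $b$ must be the minimum of $x_{jk}/v_{jk}$ over the support of $v$, and Lemma 2.1 applies to $x-bv$. Summing over a block shows that the coefficients add up to one. Hence the simplices with vertices $v,p(K_1),\dots,p(K_r)$, where $K_1\subsetneq\dots\subsetneq K_r$ are remote, form together with their faces a triangulation $V_1$ of $S$.

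Write the points of such a simplex as

$$v+\alpha_1(p(K_1)-v)+\sum_{h=2}^r\alpha_h\big(p(K_h)-p(K_{h-1})\big),\qquad 1\ge\alpha_1\ge\dots\ge\alpha_r\ge0.$$

For a positive integer $m$, cut the simplex wherever some $m\alpha_h$ or $m(\alpha_g-\alpha_h)$ is an integer. This is Freudenthal's subdivision [7]. The cuts agree on common faces, since they occur where a sum of consecutive barycentric coordinates is a multiple of $1/m$. The result is the V-triangulation $V_m$ with grid size $m^{-1}$. Its mesh tends to zero as $m\to\infty$.

From now on $G$ is any finite triangulation of $S$ that refines $V_1$, for instance $V_m$.

## 3. The exponent-ray algorithm and its convergence

Let $s\in\{-1,0,+1\}^I$ be a sign vector, and let $t(s)$ be one plus its number of zeros. Block $j$ of $s$ is *mixed* if there are $k$ and $l$ with $s_{jk}=+1$, $s_{jl}=-1$ and $v_{jl}>0$. We call $s$ *mixed* if it has a mixed block, and *admissible* if in addition $s_j\ne0$ for every $j$. In the notation of [3], the admissible vectors are the $s\in\Omega$ with $c(s)\ge1$.

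An *extension* of $s$ is obtained by changing one zero into $+1$ or $-1$. Extensions of admissible vectors are admissible.

**Definition 3.1** Let $\gamma$ specify, for each block $j$, an ordering $(j,k_1),\dots,(j,k_q)$ of the zeros of $s_j$, where $q$ depends on $j$. Put

$$K_j^h=\{(j,k)\mid s_{jk}=+1\}\cup\{(j,k_1),\dots,(j,k_h)\},\qquad h=0,\dots,q,$$

and let $\Delta_j$ be the convex hull of $p_j(K_j^0),\dots,p_j(K_j^q)$. Then $A(s,\gamma)$ is the convex hull of $v$ and $\prod_j\Delta_j$. The region $A(s)$ is the union of the $A(s,\gamma)$ over all $\gamma$.

These are the closed sets $A^3(s,\gamma)$ and $A^3(s)$ of [3]. There a block without a plus sign receives the vertex $p_j(I(j))$ by separate rules; here it does so by (2.1).

For mixed $s$, each $A(s,\gamma)$ is a union of simplices of $G$. To see this, write $y\in\prod_j\Delta_j$ as $\int_0^1p(L(r))\,dr$. Here $L(r)\cap I(j)$ runs in increasing order through the sets $K_j^h$, with $\emptyset$ replaced by $I(j)$, and stays at each for a time equal to its weight in $y_j$. The sets $L(r)$ form a chain, they are remote because $s$ has a mixed block, and $p(L(r))\in\prod_j\Delta_j$. So the segment from $v$ to $y$ lies in a simplex of $V_1$ contained in $A(s,\gamma)$.

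We now introduce the pyramid

$$C=\{(\alpha,w)\in[0,1]\times\mathbb R^I\mid 0\le w_{jk}\le\alpha\text{ for all }(j,k)\}$$

and the map $\Phi:C\to S$ given by

$$\Phi(\alpha,w)=(1-\alpha)v+\int_0^\alpha p\big(\{(j,k)\mid w_{jk}>r\}\big)\,dr.\tag{3.1}$$

Let $C(s)$ be the face of $C$ on which $w_{jk}=\alpha$ when $s_{jk}=+1$ and $w_{jk}=0$ when $s_{jk}=-1$. Its dimension is $t(s)$. Let $C(s,\gamma)$ be the part of $C(s)$ where $w_{jk_1}\ge\dots\ge w_{jk_q}$ in every block.

**Lemma 3.2** The map $\Phi$ is affine on $C(s,\gamma)$ and maps it onto $A(s,\gamma)$. If $s$ is mixed, two points $(\alpha,w)$ and $(\alpha',w')$ of $C(s)$ have the same image if and only if $\alpha=\alpha'$ and every $w_j-w_j'$ is a multiple of $(1,\dots,1)$.

*Proof.* Let $x=\Phi(\alpha,w)$ with $(\alpha,w)\in C(s,\gamma)$, and fix $j$. With $u_0=\alpha$, $u_h=w_{jk_h}$ for $1\le h\le q$, and $u_{q+1}=0$, formula (3.1) reads

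$$x_j=(1-\alpha)v_j+\sum_{h=0}^q(u_h-u_{h+1})\,p_j(K_j^h).\tag{3.2}$$

The coefficients $u_h-u_{h+1}$ are arbitrary nonnegative numbers with sum $\alpha$, chosen independently in each block. This proves the first statement. It also shows that, in any block containing a plus sign,

$$x_{jk}\ge\rho\alpha\ \text{ if }s_{jk}=+1,\qquad x_{jk}=(1-\alpha)v_{jk}\ \text{ if }s_{jk}=-1.\tag{3.3}$$

If $s$ is mixed, then $x$ determines $\alpha$ by (3.3). For nonempty $K\subset I(j)$, let $c_K$ be the length of the set of $r\in(0,\alpha)$ for which the level set in (3.1) meets $I(j)$ in $K$, counting an empty intersection as $I(j)$. By Lemma 2.1, $x_j-(1-\alpha)v_j$ determines all $c_K$. It therefore determines the differences

$$w_{jk}-w_{jl}=\sum_{K\ni(j,k)}c_K-\sum_{K\ni(j,l)}c_K.$$

Conversely, these differences determine the $c_K$ with $K\ne I(j)$, which are the gaps between consecutive values of the coordinates of $w_j$. The remaining coefficient follows from $\sum_Kc_K=\alpha$. $\square$

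Now let $s$ be admissible. Then every block of $w$ has a coordinate fixed at $0$ or $\alpha$. So $\Phi$ is a bijection from $C(s)$ onto $A(s)$, and its inverse is affine on each $A(s,\gamma)$.

Let $G(s)$ be the set of $t(s)$-dimensional simplices of $G$ in $A(s)$. Each lies in some $A(s,\gamma)$, because these sets are unions of simplices of $G$. Hence *the preimages of the simplices of $G(s)$ triangulate the convex polytope $C(s)$*. We write $B(s)$ for the image of the base $\alpha=1$ of $C(s)$.

For $G=V_m$, the set $G(s)$ is $G^3(s)$ of [3]. Indeed, Definition 3.3 there is Freudenthal's subdivision in coordinates which, sorted by size, are the $\alpha_h$ of section 2.

**Lemma 3.3** Let $s$ be admissible and $\sigma\in G(s)$.

a) For each facet $\tau$ of $\sigma$, exactly one of the following holds:

1. $\tau$ is a facet of another simplex of $G(s)$, which is then unique;
2. $\tau\in G(s')$ for an extension $s'$ of $s$, which is then unique;
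3. $\tau\subset B(s)$;
4. $\tau=\{v\}$.

b) Let $s^\circ$ arise from $s$ by changing a nonzero entry $s_{jk}$ into zero, and suppose that $s^\circ$ is mixed.

1. If $s_j^\circ\ne0$, then $\sigma$ is a facet of exactly one simplex of $G(s^\circ)$.
2. If $s_j^\circ=0$, then $\sigma\in G(s')$ for exactly one admissible extension $s'\ne s$ of $s^\circ$.

*Proof.* In a triangulated convex polytope, a simplex of codimension one that is not in the boundary belongs to exactly two full-dimensional simplices. One in the boundary belongs to exactly one, and lies in exactly one facet of the polytope.

If $s$ has a zero, the facets of $C(s)$ are its base and the faces $C(s')$ for the extensions $s'$. Otherwise $C(s)$ is a segment, whose facets are its base and the apex $(0,0)$, with image $v$. This proves a). Statement b1 follows in the same way, because $C(s)$ is a facet of $C(s^\circ)$.

For b2, take $x$ in the relative interior of $\sigma$. Its preimage $(\alpha,w)\in C(s)$ lies in the relative interior of some $C(s,\gamma)$. Since $s_j$ has only one nonzero entry, the coordinates of $w_j$ are distinct.

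By Lemma 3.2, the preimages of $x$ in $C(s^\circ)$ arise by adding a constant to the coordinates of $w_j$ while keeping them in $[0,\alpha]$. The other blocks cannot move. A coordinate can reach $\alpha$ in this way if and only if it is the largest, and $0$ if and only if it is the smallest. The admissible extensions $s'$ of $s^\circ$ are those made in block $j$, so exactly two of them satisfy $x\in A(s')$, and one of these is $s$. Finally, $x\in A(s')$ is equivalent to $\sigma\in G(s')$, since $A(s')$ is a union of simplices of $G$ and $t(s')=t(s)$. $\square$

This is all the geometry we need. Next, give each vertex $y$ of $G$ a label $\ell(y)\in\mathbb R^I$, and let $\bar z$ be the extension of $\ell$ that is affine on each simplex. The basic choice is $\ell=z$. We allow other labels in order to include the small modification of $z_{jk}(y)$ made in [3] when $y_{jk}=1$.

Define the initial sign vector $s^v$ by $s^v_{jk}=+1$ if $\ell_{jk}(v)>0$, and $s^v_{jk}=-1$ otherwise. If $\ell=z$ and $v$ does not solve the NLCP, then $s^v$ is mixed. Indeed, some $z_{jk}(v)$ is positive, and $v_j^Tz_j(v)=0$ gives an $l$ with $v_{jl}>0$ and $z_{jl}(v)\le0$. The same holds for the labels of [3], because in such a block the modification only makes a zero negative.

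**Definition 3.4** A simplex $\sigma$ with vertices $y^1,\dots,y^{g+1}$ is *$s$-complete* if the system

$$\sum_{i=1}^{g+1}\lambda_i\binom{\ell(y^i)}{1}-\sum_{s_{jk}\ne0}\mu_{jk}s_{jk}\binom{e(j,k)}{0}=\binom01,\qquad\lambda\ge0,\ \mu\ge0,\tag{3.4}$$

has a solution, where $e(j,k)$ denotes a unit vector of $\mathbb R^I$.

We identify a solution with the point $x=\sum_i\lambda_iy^i$. The solutions are thus the points of $\sigma$ at which each $\bar z_{jk}(x)$ is zero or has sign $s_{jk}$. The following assumption is part of the one made in [3].

**Nondegeneracy assumption.** If $s$ is admissible and $\sigma\in G(s)$, no solution of (3.4) has more than one variable equal to zero.

For such a pair $(s,\sigma)$, the system has $d+1$ equations and $d+2$ variables, and its solution set is bounded. At an extreme solution the columns of the positive variables are independent. So exactly one variable is zero, the other columns form a basis, and raising the zero variable slightly gives further solutions. Hence a nonempty solution set is a segment of positive length, on which no variable vanishes identically. Its two end points are therefore exactly the solutions having a zero variable. Passing from one to the other is a linear programming pivot step.

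**Definition 3.5** A point $x\in S$ is *complete* if $\bar z_{jk}(x)>0$ implies both that $x_{jk}>0$ and that $\bar z_{jl}(x)\ge0$ for all $l$ with $x_{jl}>0$. A simplex is *complete* if it contains a complete point $x$ and has $t(\operatorname{sgn}\bar z(x))$ vertices.

This is Definition 3.8 of [3] for the sign vector $\operatorname{sgn}\bar z(x)$. The next lemma gives the estimates of Lemma 3.9 of [3].

**Lemma 3.6** Let $x$ be a complete point in a simplex of $G$, and suppose that $|\ell_{jk}(y)-z_{jk}(x)|<\varepsilon$ for all vertices $y$ of that simplex and all $(j,k)$. Then $|\bar z_{jk}(x)-z_{jk}(x)|<\varepsilon$ for all $(j,k)$. In particular, $|z_{jk}(x)|<\varepsilon$ if $\bar z_{jk}(x)=0$, and $z_{jk}(x)<\varepsilon$ if $\bar z_{jk}(x)<0$. Moreover, for every $j$,

$$\sum_{k:\ \bar z_{jk}(x)>0}x_{jk}\bar z_{jk}(x)<\varepsilon.$$

*Proof.* The first claims hold because $\bar z(x)$ is a convex combination of the labels. If the displayed sum is not empty, then by completeness it equals $x_j^T\bar z_j(x)=x_j^T(\bar z_j(x)-z_j(x))<\varepsilon$. $\square$

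**Theorem 3.7** Assume nondegeneracy. Let $s$ be admissible, let $\sigma\in G(s)$, and let $x$ solve (3.4). Then $x$ is complete if and only if $x\in B(s)$ or $\operatorname{sgn}\bar z(x)$ is not mixed.

*Proof.* Write $x=\Phi(\alpha,w)$ with $(\alpha,w)\in C(s)$. Suppose first that $\alpha=0$. Then $x=v$ is a vertex of $\sigma$, so some $\lambda_i$ is zero. Hence no $\mu_{jk}$ is zero, and $\operatorname{sgn}\bar z(x)=s$ is mixed. In this case $x$ is not complete and neither condition holds.

Let $\alpha>0$. If $\bar z_{jk}(x)>0$, then $s_{jk}=+1$. By (3.3) we get $x_{jk}>0$, and $x_{jl}=(1-\alpha)v_{jl}$ whenever $\bar z_{jl}(x)<0$. So $x$ fails to be complete exactly when $\alpha<1$ and $\operatorname{sgn}\bar z(x)$ has a mixed block. $\square$

These are the two stopping conditions in Theorem 3.10 of [3]. Since $\alpha$ is affine and nonconstant on $\sigma$, the first says that some $\lambda_i$ is zero and the opposite facet lies in $B(s)$. In the notation of [3] this reads $\lambda_1=0$, $\pi_1=Z^+(s)$ and $a(Z^+(s))=m-1$.

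The second says that some $\mu_{jk}$ is zero, that $j$ is the only mixed block of $s$, and that $(j,k)$ is either its only plus sign or its only minus sign in the support of $v$. The requirement that $j$ itself be the mixed block is left implicit in [3], but it is observed by the path in Figure 3.2 there.

The steps of the algorithm are as follows.

**Step 0.** Put $s=s^v$ and $x=v$. Let $\sigma$ be the unique simplex of $G(s^v)$ containing the end point $v$ of the segment $A(s^v)$.

**Step 1.** Move $x$ to the other end point of the solution segment of (3.4) for $(s,\sigma)$. If some $\lambda_i$ is now zero, go to step 2. If some $\mu_{jk}$ is zero, go to step 3.

**Step 2.** Let $\tau$ be the facet of $\sigma$ opposite $y^i$. If $\tau\subset B(s)$, stop. In case a1 of Lemma 3.3, replace $\sigma$ by the other simplex. In case a2, replace $(s,\sigma)$ by $(s',\tau)$. Return to step 1.

**Step 3.** Let $s^\circ$ be $s$ with entry $(j,k)$ set to zero. If $s^\circ$ is not mixed, stop. In case b1, replace $s$ by $s^\circ$, and $\sigma$ by the simplex of $G(s^\circ)$ having it as a facet. In case b2, replace $s$ by $s'$. Return to step 1.

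For $G=V_m$, with the projections and labels of [3], this is the exponent-ray algorithm. The case lists of [3] express in grid coordinates the neighbours which Lemma 3.3 shows to be unique. Those expressions serve for an implementation, but are not needed for the proof. The correspondence is given in Table 1.

| Case of Lemma 3.3 | Cases in [3] |
|---|---|
| a1 | Table 2; Lemma 3.5, cases b2, b3, b4 |
| a2 | Lemma 3.5, cases b1, b5, c1, c2 |
| a3 | Lemma 3.5, case a |
| b1 | Lemmas 3.11 and 3.12, the five subcases of case 1 |
| b2 | Lemmas 3.11 and 3.12, case 2 |

Table 1. The transitions of the algorithm.

**Theorem 3.8** Assume nondegeneracy, and let $s^v$ be mixed. (For $\ell=z$, or the labels of [3], the latter holds whenever $v$ does not solve the NLCP.) Then the steps above are well defined and never return to a pair $(s,\sigma)$. They generate a finite sequence of $s$-complete simplices $\sigma\in G(s)$, with consecutive simplices adjacent or equal, and stop with a complete simplex. The final point is complete, so Lemma 3.6 applies to it.

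*Proof.* Call $(s,\sigma,x)$ an *end* if $s$ is admissible, $\sigma\in G(s)$, and $x$ is an end point of the solution segment of (3.4). There are finitely many ends. Call an end *terminal* if step 2 or step 3 stops at it.

Step 0 gives an end with $x=v$, which is not terminal. It is the only end with $x=v$. Indeed, at such an end all $\lambda_i$ but one vanish. By nondegeneracy, $\sigma$ is then an edge, $s$ has no zeros, and all $\mu_{jk}$ are positive. Hence $s=s^v$.

At every other nonterminal end case a4 is excluded, so step 2 or step 3 gives a unique new pair. The same point $x$ solves (3.4) for the new pair, and has a zero variable. In cases a1 and b1 this is the $\lambda$ of the new vertex. In cases a2 and b2 it is the $\mu$ of the new nonzero sign. We thus obtain another end. By the uniqueness statements of Lemma 3.3, step 2 or step 3 applied to the new end gives back the old one: a1 undoes a1, b2 undoes b2, and a2 and b1 undo each other. So these ends are matched in pairs.

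Form a graph on the ends by joining the two ends of each solution segment, and also any two matched ends. The initial end and the terminal ends have degree one, and all other ends have degree two. The component of the initial end is therefore a finite path leading to a terminal end, and the algorithm follows this path.

At the terminal end, $x$ is complete by Theorem 3.7. After a stop in step 2, we have $\operatorname{sgn}\bar z(x)=s$ and $\tau$ has $t(s)$ vertices. After a stop in step 3, we have $\operatorname{sgn}\bar z(x)=s^\circ$ and $\sigma$ has $t(s^\circ)$ vertices. In both cases the final simplex is complete. $\square$

## 4. The path followed by the algorithm

In the coordinates $(\alpha,w)$, every point $x=\Phi(\alpha,w)$ of the path satisfies

$$w_{jk}=\alpha\ \text{ if }\bar z_{jk}(x)>0,\qquad w_{jk}=0\ \text{ if }\bar z_{jk}(x)<0.$$

So the algorithm traces stationary points of $\bar z(\Phi(\alpha,\cdot))$ on the cube $[0,\alpha]^I$, beginning when the cube is a single point. In case b2 a whole block $\bar z_j(x)$ vanishes. Then $w_j$ slides parallel to $(1,\dots,1)$ from one side of its cube to another, while $x$ stays in place.

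The coordinate $\alpha$ also yields a further error bound. Lemma 3.6 controls a positive component of $\bar z$ only after multiplication by $x_{jk}$, which may be small. The following theorem removes this factor and requires no nondegeneracy assumption on $z$.

**Theorem 4.1** Suppose that $v$ does not solve the NLCP, and that $|z_{jk}(x)-z_{jk}(y)|<\varepsilon$ for all $(j,k)$ whenever $x$ and $y$ lie in a common simplex of $G$. Use the labels

$$\ell(y)=z(y)-(\delta,\delta^2,\dots,\delta^d)^T.$$

For all sufficiently small $\delta>0$ the hypotheses of Theorem 3.8 hold, and the final point $x$ satisfies

$$z_{jk}(x)<(1+4/\rho)\,\varepsilon\qquad\text{for all }(j,k)\in I.$$

*Proof.* For small $\delta$ the vector $s^v$ is the same as for $\ell=z$, so it is mixed. System (3.4) is equivalent to the system with labels $z$ and right-hand side $(\delta,\dots,\delta^d,1)^T$. A solution with two zero variables would put this vector in the span of $d$ columns, and hence in one of finitely many fixed hyperplanes through the origin. Each hyperplane contains it for at most $d$ values of $\delta$. So nondegeneracy holds for all small $\delta>0$. By compactness, the hypothesis of Lemma 3.6 also holds for small $\delta$.

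It remains to show that $\bar z_{jk}(x)\le4\varepsilon/\rho$, and we may assume $\bar z_{jk}(x)>0$. Let $(s,\sigma)$ be the last pair, and write $x=\sum_i\lambda_iy^i$. Let $\alpha$ and $\alpha^i$ be the first coordinates of the preimages of $x$ and $y^i$ in $C(s)$. Then $\alpha=\sum_i\lambda_i\alpha^i$, and $\alpha>0$ by the proof of Theorem 3.7. Formula (3.1) gives $\|x_j-v_j\|_1\le2\alpha$ and $\|y_j^i-v_j\|_1\le2\alpha^i$.

By (3.3) and completeness, $\rho\alpha\,\bar z_{jk}(x)\le x_j^T\bar z_j(x)$. Since $(y_j^i)^T\ell_j(y^i)\le0$ and $\sum_i\lambda_i(x_j-y_j^i)=0$, we also have

$$x_j^T\bar z_j(x)\le\sum_i\lambda_i(x_j-y_j^i)^T\big(\ell_j(y^i)-z_j(x)\big)\le\varepsilon\sum_i\lambda_i(2\alpha+2\alpha^i)=4\alpha\varepsilon.$$

Dividing by $\rho\alpha$ finishes the proof. $\square$

For fixed $v$ and fixed points $p_j(K)$, the number $\rho$ does not depend on the grid size. Taking $G=V_m$ and letting $m\to\infty$, with $\delta$ small enough for each $m$, we find that every cluster point of the final points solves the NLCP.
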